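# Settling and Perpetual Drift of the Global Model under Myopic Participation in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents may enter and leave a federated learning system at will, the global model changes with its membership. We ask whether this model eventually settles under the myopic strategy of Yi, Niu and Wei, whose convergence theorem assumes evenly spaced scalar data means. The answer depends on the dimension. For arbitrary scalar means, if at least $k\ge3$ agents eventually take part in every stage, the model ends up in an interval of length less than $1/k$, in units of the cost of local training. This bound is sharp for even $k$. In the plane no such bound exists, although the stage game has an ordinal potential. From a random start, an arbitrarily large federation can travel forever around an arbitrarily large circle, at a speed of the largest possible order. Moreover, planar cycles with $m$ agents can have length $2^{m^{\Omega(1)}}$, and deciding whether the strategy converges is PSPACE-complete.

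## 1 Introduction

Federated learning (FL) lets many data owners train one model without pooling their data [McMahan et al., 2017]. An owner whose data are far from those of the other participants may do better alone. Participation therefore depends on the global model, which in turn depends on who participates.

Several works study this feedback as a game. [Donahue and Kleinberg, 2021] analyzes stable coalitions for mean estimation and regression. [Hu et al., 2023] proves convergence of participation dynamics driven by a monotone function of the coalition's size. Closest to our work, [Yi et al., 2025] lets an agent's cost depend on the number of participants and on her distance from their average data mean. In their *myopic strategy*, the server announces these two quantities and all agents best-reply at once. For evenly spaced scalar means and a unique, odd equilibrium size, they show that play ends within one agent's action of an equilibrium.

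Related dynamics suggest that this stability should be general. The myopic strategy is a small perturbation of flat-kernel mean shift, which converges in every dimension [Cheng, 1995; Comaniciu and Meer, 2002]. Symmetric threshold networks under simultaneous updates have period at most two [Goles and Olivos, 1980]. Complicated behavior is known in models with additional freedom, such as block-sequential schedules [Goles et al., 2016], reaction functions given by circuits [Jaggard et al., 2015], or moving agents with unequal confidence radii [Proskurnikov and Zabarianska, 2026]. In the FL game, by contrast, the agents have two actions and fixed data, and differ only in their means.

We keep the myopic strategy unchanged, drop the spacing assumption, and follow the announced average, which represents the global model. We ask: a) Must the model settle, even when the membership does not? b) Can it travel forever through a population whose data never change? c) Can the server predict whether the process will stop? To our knowledge, these questions have not been studied. Our answers are as follows.

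- **Settling on the line:** for arbitrary scalar means, on a cycle with at least $k\ge3$ participants per stage, the model varies by less than $1/k$. The constant is optimal (Theorem 2).
- **Perpetual drift in the plane:** a federation of any prescribed minimum size $k$ can circle forever at an arbitrarily large radius. Its speed has the optimal order $k^{-1/2}$ (Theorem 3 and Lemma 7).
- **Hardness of prediction:** in the plane, deciding convergence is PSPACE-complete, even though all equilibria can be listed in polynomial time (Theorems 1 and 4).

## 2 Stage Game

### 2.1 Problem Formulation

There are $m$ agents. Agent $i$ holds $n$ samples from a distribution with mean $\mu_i\in\mathbb R^d$, and either participates ($s_i=1$) or trains locally ($s_i=0$). We identify a strategy profile with its participant set $\Omega$. For $\Omega\neq\emptyset$, the *global model* is $\bar\mu=|\Omega|^{-1}\sum_{j\in\Omega}\mu_j$. For a constant $a>0$, the costs are

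$$
c_i(\Omega)=\frac{a}{|\Omega|n}+\|\mu_i-\bar\mu\|\quad(i\in\Omega),\qquad c_i(\Omega)=\frac an\quad(i\notin\Omega),
$$

where the norm is Euclidean. The game of [Yi et al., 2025] is the case of evenly spaced means with $d=1$. Rescaling the means and costs, we take $a/n=1$ throughout.

### 2.2 Nash Equilibrium

An *equilibrium* is a profile at which no agent strictly lowers her cost by switching. The first lemma is the vector form of Lemma 3 of [Yi et al., 2025].

**Lemma 1.** *Let $|\Omega|=k\ge1$. A non-participant strictly gains by joining if and only if $\|\mu_i-\bar\mu\|<1$. A participant strictly gains by leaving if and only if $\|\mu_i-\bar\mu\|>1-1/k$.*

*Proof.* Put $r=\|\mu_i-\bar\mu\|$. Joining changes the cost by $\frac1{k+1}+\frac{k}{k+1}r-1=\frac{k}{k+1}(r-1)$. Leaving changes it by $1-\frac1k-r$. ∎

As a baseline, we note that the stage game is well behaved in every dimension. The proof combines the sum-of-squares update familiar from $k$-means [Hartigan, 1975] with a harmonic term in the style of [Rosenthal, 1973].

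**Theorem 1.** *Every strictly improving unilateral move decreases*

$$
\Phi(\Omega)=\sum_{i\in\Omega}\big(\|\mu_i-\bar\mu\|^2-1\big)+\sum_{j=1}^{|\Omega|}\frac1j .
$$

*A nonempty equilibrium always exists. For rational means in the plane, all equilibria can be listed in polynomial time.*

*Proof.* Adding an agent at distance $r$ from the mean of $k\ge1$ agents raises the sum of squares by $\frac{k}{k+1}r^2$. Thus $\Phi$ changes by $\frac{k}{k+1}(r^2-1)$, which has the sign of her change in cost. Between the empty set and a singleton, both changes vanish. Hence a minimizer of $\Phi$ among nonempty sets is an equilibrium.

By Lemma 1, a nonempty equilibrium consists of exactly the agents in the open unit ball about $\bar\mu$. In the plane, the arrangement of the $m$ unit circles centered at the means yields $O(m^2)$ candidate sets, each of which can be tested. ∎

## 3 Repeated Game

### 3.1 Problem Formulation

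Let $\Omega^t$ be the participant set at stage $t$, with size $k_t$ and global model $\bar\mu^t$. Under the myopic strategy, all agents who would strictly gain by switching do so simultaneously. The empty set is absorbing. Otherwise, Lemma 1 gives

$$
i\in\Omega^{t+1}\iff
\begin{cases}
\|\mu_i-\bar\mu^t\|<1, & i\notin\Omega^t,\\[2pt]
\|\mu_i-\bar\mu^t\|\le 1-1/k_t, & i\in\Omega^t.
\end{cases}\tag{1}
$$

The fixed points are exactly the equilibria. Every run is eventually periodic, and we call its periodic part the *limit cycle*. A *full start* means that everyone participates at stage 0. A *random start* means that $\Omega^0$ is uniformly distributed.

### 3.2 Settling on the Line

Let $d=1$. Fix a limit cycle, indexed by $t\in\mathbb Z$, on which $k_t\ge k\ge3$. Write $x_t=\bar\mu^t$ and $h=1/k$. By (1),

$$
i\in\Omega^{t+1}\Rightarrow|\mu_i-x_t|<1,\qquad i\notin\Omega^{t+1}\Rightarrow|\mu_i-x_t|>1-h. \tag{2}
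$$

In particular, $|x_{t+1}-x_t|<1$.

Without even spacing, the participants need not be consecutive. Instead, we record on which side each non-participant was left out:

$$
\ell_i^{t+1}=\begin{cases}-1,& i\notin\Omega^{t+1},\ \mu_i>x_t,\\ 0,& i\in\Omega^{t+1},\\ +1,& i\notin\Omega^{t+1},\ \mu_i<x_t.\end{cases}
$$

We compare these vectors coordinatewise. A larger vector describes a federation farther to the right.

**Lemma 2.** *If $x_u\ge x_t+h$, then $\ell^{t+1}\le\ell^{u+1}$. If in addition $x_u-1+h\le\xi\le x_t+1-h$ and $x_{t+1}\ge\xi$, then $x_{u+1}\ge\xi$.*

*Proof.* If $\ell_i^{u+1}=-1$, then $\mu_i>x_u+1-h\ge x_t+1$, so $\ell_i^{t+1}=-1$. Similarly, $\ell_i^{t+1}=+1$ forces $\ell_i^{u+1}=+1$. This proves the first claim.

Consequently, agents in $\Omega^{u+1}\setminus\Omega^{t+1}$ have $\ell_i^{t+1}=-1$, so $\mu_i>x_t+1-h\ge\xi$. Agents in $\Omega^{t+1}\setminus\Omega^{u+1}$ have $\ell_i^{u+1}=+1$, so $\mu_i<x_u-1+h\le\xi$. Therefore

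$$
\sum_{i\in\Omega^{u+1}}(\mu_i-\xi)\ \ge\sum_{i\in\Omega^{t+1}}(\mu_i-\xi)\ \ge\ 0. \qquad∎
$$

We next show that a large step cannot be undone, and so cannot occur on a cycle.

**Lemma 3.** *For every $t$, $|x_{t+1}-x_t|<h$.*

*Proof.* By reflection, it suffices to exclude $x_{t+1}\ge x_t+h$. In that case, periodicity gives a first $u>t$ with $x_{u+1}<x_t+h$, and then $x_u\ge x_t+h$. If $x_u\le x_t+1$, Lemma 2 with $\xi=x_t+h$ gives a contradiction. Since also $x_u<x_{u+1}+1$, we obtain

$$
1<x_u-x_t<1+h,\qquad x_{u+1}<x_t+h. \tag{3}
$$

It follows that $x_{u+1}<x_u-1+h\le x_u-h$. We may thus repeat the derivation of (3) on the reflected line, starting from $u$. This gives $v$ with

$$
1<x_u-x_v<1+h,\qquad x_{v+1}>x_u-h .
$$

Put $\xi=x_v+1-h$. Then $x_{v+1}>\xi$, and $x_u-1+h<x_v+2h\le\xi$ because $h\le1/3$. Lemma 2, applied to $v$ and $u$, yields $x_{u+1}\ge\xi>x_u-1+h$, a contradiction. ∎

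With large steps excluded, the update preserves the order.

**Lemma 4.** *If $\ell^t\le\ell^u$, then $\ell^{t+1}\le\ell^{u+1}$.*

*Proof.* An agent $j\in\Omega^u\setminus\Omega^t$ has $\ell_j^t=-1$. By (2) and Lemma 3, $\mu_j>x_t+1-2h\ge x_t+h$. Arguing symmetrically for $\Omega^t\setminus\Omega^u$, we get

$$
j\in\Omega^u\setminus\Omega^t\Rightarrow\mu_j>x_t+h,\qquad j\in\Omega^t\setminus\Omega^u\Rightarrow\mu_j<x_u-h. \tag{4}
$$

Suppose $\ell_i^{t+1}>\ell_i^{u+1}$. Then $\ell_i^{u+1}=-1$ or $\ell_i^{t+1}=+1$. Reflecting the line and exchanging $t$ with $u$ if necessary, assume the former. Put $\xi=\mu_i-1$ and

$$
Z_v=\sum_{j\in\Omega^v\setminus\{i\}}(\mu_j-\xi)=k_v(x_v-\xi)-s_i^v .
$$

By (1), $\ell_i^{v+1}=-1$ exactly when $Z_v<0$, or when $Z_v=0$ and $s_i^v=0$. Hence $Z_u\le0\le Z_t$, which implies $x_u-h\le\xi\le x_t$.

Now (4) shows that passing from $Z_t$ to $Z_u$ only adds positive terms and deletes negative ones. So $Z_t=Z_u=0$, and this forces $s_i^t=1$ and $s_i^u=0$. But then (4) gives $\mu_i<\xi=\mu_i-1$, which is impossible. ∎

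**Theorem 2.** *For arbitrary scalar means, consider a limit cycle with at least $k\ge3$ participants at every stage. On this cycle,*

$$
\max_t\bar\mu^t-\min_t\bar\mu^t<\frac1k,
$$

*and every agent's gain from a unilateral switch is less than $2/k$. For every even $k\ge4$, the bound $1/k$ cannot be lowered.*

*Proof.* Suppose $x_u\ge x_t+h$. Lemmas 2 and 4 give $\ell^{t+r}\le\ell^{u+r}$ for all $r\ge1$. We conclude by the standard argument that a periodic orbit of a monotone map is unordered. If $p$ is the period, the two sides have the same sum over $r=1,\dots,p$, so they agree term by term. Taking $r=p$ gives $\Omega^t=\Omega^u$, a contradiction.

By (2) and Lemma 3, participants are at distance less than $1+h$ from the current model, and non-participants are at distance more than $1-2h$. The cost changes in the proof of Lemma 1 then show that every gain is less than $2h$.

For sharpness, let $0<\delta<1/k$ and choose $\rho\in(1-1/k,\,1-\delta)$. Place $k/2$ agents at each of $-\rho,\ \rho,\ \delta-\rho,\ \delta+\rho$. By (1), the first two groups alternate with the last two, and the model alternates between $0$ and $\delta$. ∎

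### 3.3 Perpetual Drift in the Plane

A second coordinate lets us give agents different effective thresholds along the first. Fix a scale $\lambda>0$. A *pair* with *position* $b\in\mathbb R$ and *tolerance* $\eta\in(0,1]$ consists of two agents with means $(\lambda b,\pm\sqrt{1-\eta})$. Define

$$
g(w)=\frac1w-\frac1{4w^2},
$$

so that $\frac3{4w}\le g(w)\le\frac1w$ for $w\ge1$.

**Lemma 5.** *Suppose the participants are $w\ge1$ whole pairs with average position $x$. Then the two members of each pair act alike, and*

$$
\begin{aligned}
\text{an absent pair joins}&\iff\lambda^2(x-b)^2<\eta,\\
\text{a present pair stays}&\iff\lambda^2(x-b)^2+g(w)\le\eta .
\end{aligned}\tag{5}
$$

*Proof.* The model is $(\lambda x,0)$, and its squared distance from either member is $\lambda^2(x-b)^2+1-\eta$. Apply (1), noting that $(1-\frac1{2w})^2=1-g(w)$. ∎

We say that a pair has *radius* $\rho$ if $\eta=\lambda^2\rho^2$. When absent, it joins exactly if $x$ lies in its *window* $(b-\rho,b+\rho)$.

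The next lemma lets us choose the state at stage 1.

**Lemma 6.** *Suppose the $m$ means lie within distance $\Lambda$ of a point $z$, and none of these distances lies in $(1-\theta,1+\theta)$, where $0<\theta<1$. Given $\varepsilon>0$, one can add $\mathrm{poly}(m,\Lambda,1/\theta,\log(1/\varepsilon))$ agents so that*

$$
\Omega^1=\{i:\|\mu_i-z\|<1\}
$$

*from a full start, and with probability at least $1-\varepsilon$ from a random start. The added agents then never participate again.*

*Proof.* Add $B$ agents at each of $z\pm(\Lambda+2,0)$, and let $B_\pm$ be the numbers of them in $\Omega^0$. For a full start, $B_\pm=B$. For a random start, Hoeffding's inequality gives $|B_\pm-B/2|\le B^{2/3}$ except with probability at most $4e^{-2B^{1/3}}$. In both cases, a polynomially large $B$ ensures $1/k_0<\theta/2$ and

$$
\|\bar\mu^0-z\|\le\frac{(\Lambda+2)(|B_+-B_-|+m)}{B_++B_-}<\frac\theta2 .
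$$

Then (1) gives the stated $\Omega^1$. Every average of original means is at distance at least 2 from the added agents, so they never return. ∎

**Theorem 3.** *For every integer $w\ge1$ and all $R_0,\varepsilon>0$, there are a planar instance and a circle of radius at least $R_0$ with the following property. From a full start, and with probability at least $1-\varepsilon$ from a random start, at every stage $t\ge1$:*

1. *there are $2w$ or $4w$ participants;*
2. *the global model is within $\varepsilon$ of the circle;*
3. *the model moves by at least $1/(40\sqrt w)$, always in the same direction around the circle.*

*Proof.* We first build an infinite straight track. Let $\lambda=1/(20\sqrt w)$. For each $j\in\mathbb Z$, take three groups of $w$ identical pairs:

| Group | Position | Radius |
|---|---|---|
| $A_j$ | $12j$ | $10$ |
| $B_j$ | $12j+1$ | $5/4$ |
| $C_j$ | $12j+6$ | $21/4$ |

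All tolerances are at most $1/(4w)$, which is less than $g(w)$ and $g(2w)$. Hence, when one or two groups are present, they all leave. Lemma 5 gives the following transitions, with no ties in (5).

| Present | $x$ | Windows containing $x$ | Next |
|---|---|---|---|
| $A_j$ | $12j$ | $A_j,B_j$ | $B_j$ |
| $B_j$ | $12j+1$ | $A_j,B_j,C_j$ | $A_j\cup C_j$ |
| $A_j\cup C_j$ | $12j+3$ | $A_j,C_j,A_{j+1}$ | $A_{j+1}$ |

Also, $x=-1/2$ lies in the window of $A_0$ and in the closure of no other window.

We now close the track. For a large integer $J$, put $R=6\lambda J/\pi$, identify the indices $j$ modulo $J$, and apply to every mean the map

$$
\phi(p,y)=(R+y)\big(\sin(p/R),\cos(p/R)\big)-(0,R).
$$

Rotation by $2\pi/J$ about $(0,-R)$ advances each index by one. It therefore suffices to check the three transitions with $j=0$.

Represent each agent with $|p|\le\pi R$. As $J\to\infty$, the map $\phi$ tends to the identity uniformly on bounded sets. So the three models tend to $(0,0)$, $(\lambda,0)$ and $(3\lambda,0)$, and the finitely many strict inequalities for agents with $|p|\le3$ persist. Any other agent has distance at least $2(R-1)\sin(3/(2R))$ from the origin. This tends to 3, so such agents stay out.

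Thus, for large $J$, the table describes a cycle of length $3J$ along the circle of radius $R$, with steps tending to $\lambda$, $2\lambda$ and $9\lambda$. By the same limiting argument, the agents of $A_0$ are at distance less than 1 from $z=(-\lambda/2,0)$, and all others are at distance more than 1. Lemma 6 completes the proof. ∎

Only finitely many strict inequalities are involved, so the cycle survives all sufficiently small perturbations of the means. Its speed is optimal up to a constant factor.

**Lemma 7.** *In any dimension, on a limit cycle with at least $k\ge1$ participants per stage, the average of $\|\bar\mu^{t+1}-\bar\mu^t\|^2$ is less than $2/k$.*

*Proof.* Let $V_t=\sum_{i\in\Omega^t}(1-\|\mu_i-\bar\mu^t\|^2)$. Replace $\Omega^t$ by $\Omega^{t+1}$ while keeping the center $\bar\mu^t$. Each joining agent adds a positive term. Each of the at most $k_t$ leaving agents removes a term smaller than $2/k_t$. Hence

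$$
V_t-2<\sum_{i\in\Omega^{t+1}}(1-\|\mu_i-\bar\mu^t\|^2)=V_{t+1}-k_{t+1}\|\bar\mu^{t+1}-\bar\mu^t\|^2 .
$$

Summing over one period proves the claim. ∎

### 3.4 Hardness of Prediction

Agents who alternate between joining and leaving can store information in the parity of the stages they attend. We use this to simulate a computation. Clocked simulations are a standard tool (see, e.g., [Goles et al., 2016]). The difficulty here is that all communication must pass through $k_t$ and $\bar\mu^t$.

**Sweeping machines.** A *sweeping machine* has states $0,\dots,Q-1$ with $Q\ge2$, and $L$ binary cells, which it visits in the order $1,\dots,L,1,\dots$. On reading $e$ in cell $j$ in state $q$, it enters state $q'$ and writes $e'$, where $(q',e')=\delta_j(q,e)$ is given by a table. It starts in state 0, and its first sweep ignores the bits it reads. It *halts* if it ends a sweep in state $Q-1$.

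Deciding whether such a machine halts is PSPACE-hard. Indeed, it can simulate a polynomial-space Turing machine with a binary tape. It writes the input during the first sweep, keeps the Turing machine's state and head position in $q$, and stays in state $Q-1$ after acceptance.

**Phases and messages.** One sweep takes $T=4L+1$ stages, with *phases* $\tau=0,\dots,4L$. Let $\tau^-$ and $\tau^+$ be the cyclically preceding and following phases. Cell $j$ *owns* the phases $4j-3,\dots,4j$ and has *address* $b_j=(4j-2)(4j-1)$.

Put $d_0=0$, and $d_\tau=(\tau^2-b_j)^2$ when $j$ owns $\tau$. The midpoint of $b_j$ and $b_{j+1}$ is $16j^2+4j+4$, which lies strictly between $(4j)^2$ and $(4j+1)^2$. Therefore, for $\tau\ge1$,

$$
(\tau^2-b_j)^2\ge d_\tau+1\quad\text{whenever $j$ does not own $\tau$}. \tag{6}
$$

Let $D=4LT^2+1$ and $E=3DQ$. A *message* $\omega=(q,r)$ consists of a machine state $q$ and a *level* $r\in\{0,1,2\}$. At phase $\tau$ it is encoded by the number

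$$
N_\tau(\omega)=D(Qr+q)+Ed_\tau .
$$

A *record* is a triple $(\tau,\omega,\chi)$, where $\chi$ is an integer with $|\chi|\le2LT^2$. Its *signal* is the integer

$$
\sigma=\big((\tau^-)^2-\tau^2\big)N_\tau(\omega)+\chi .
$$

Since $D>4LT^2$, distinct records of the same phase have distinct signals. A record is *final* if $\tau=0$ and $q=Q-1$. Each record determines a next message $\omega^+$:

| Phase $\tau$ | Next message $\omega^+$ |
|---|---|
| $4j$, for $0\le j<L$ | $(q,1)$ |
| $4j-3$ | $(q,2)$ |
| $4j-2$ | $(q',2-e')$, where $(q',e')=\delta_j(q,e)$ |
| $4j-1$ | $(q,\max\{r-1,0\})$ |
| $4L$ | $(q,0)$ |

In the third row, $e=0$ if $\chi=\sum_{i=1}^L(b_i-\tau^2)$, and $e=1$ otherwise.

**The agents.** Let $K$ be a large integer. The notation $O^*(\cdot)$ hides a factor that is polynomial in $L,Q$ and independent of $K$. All estimates below hold once $K$ exceeds a fixed polynomial in $L,Q$. Set

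$$
\lambda=\frac{\sqrt E}{K^2},\qquad Y_\tau=\Big(1-\frac1K\Big)\tau^2,\qquad W_0=K,\qquad W_\tau=K^2\ \ (\tau\ge1).
$$

The instance consists of the following pairs.

| Role | Number of pairs | Position | Tolerance or radius |
|---|---|---|---|
| Core | $K$ | $0$ | tolerance $1$ |
| Clock $\tau$, for $\tau\ge1$ | $K^2-K$ | $\tau^2$ | radius $2\tau-\frac12$ |
| Memory $M_{j,\nu}$, for $\nu=1,2$ | $1$ | $b_j$ | tolerance $g(K^2)-(DQ\nu-\frac12)K^{-4}$ |
| Messengers of $(\tau,\omega,\chi)$ | $N_{\tau^+}(\omega^+)$, or $K^7$ if final | $Y_\tau+\sigma/W_\tau$ | radius $1/(2W_\tau)$ |

Clock 0 is empty. A participant set is *regular with record $(\tau,\omega,\chi)$* if it consists of:

- the core and clock $\tau$;
- exactly $N_\tau(\omega)$ messenger pairs, all from records of phase $\tau^-$;
- a set $\mathcal M$ of memory pairs with $\sum_{M_{j,\nu}\in\mathcal M}(b_j-\tau^2)=\chi$.

**Lemma 8.** *Let $\Omega^t$ be regular with record $(\tau,(q,r),\chi)$. Then $\Omega^{t+1}$ consists of the core, clock $\tau^+$, the messengers of this record, all previously absent memory pairs, and those present pairs $M_{j,\nu}$ for which $j$ owns $\tau$ and $\nu\le r$. Each comparison in (5) is decided by a margin of at least $K^{-9}$.*

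*Proof.* The core and the clock together form $W_\tau$ pairs with average position $Y_\tau$. There are $\kappa=N_\tau(\omega)+|\mathcal M|=O^*(1)$ other pairs present, and all positions are $O^*(1)$. Thus $w=W_\tau+\kappa$ and $x=\tau^2+O^*(1/K)$. The present messengers have positions $(\tau^-)^2+O^*(1/K)$. Summing over the $\kappa$ other pairs gives the finer estimate

$$
W_\tau(x-Y_\tau)=\sum(b-x)=\sigma+O^*(1/K). \tag{7}
$$

The core stays, since $\lambda^2x^2+g(w)=O^*(1/K)$. The remaining pairs fall into four cases.

*Case (I): present clocks and messengers.* Their tolerances are $O^*(K^{-4})$, whereas $g(w)\ge1/(2K^2)$. They leave.

*Case (II): absent clocks.* For $\tau'\ge1$ and $\tau'\ne\tau$, the integer $|\tau^2-\tau'^2|$ equals $2\tau'-1$ if $\tau'=\tau+1$, and is at least $2\tau'$ otherwise. So exactly clock $\tau^+$ joins.

*Case (III): absent messengers.* Those of other phases are at distance at least $1-O^*(1/K)$ from $x$ and stay out. All messengers of phase $\tau$ are absent. By (7), exactly those with signal $\sigma$ join.

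*Case (IV): memory.* The tolerances are $K^{-2}+O^*(K^{-4})$, while $\lambda^2(x-b_j)^2=O^*(K^{-4})$. Hence all absent memory pairs join. If $\tau=0$, then $g(w)\ge1/(2K)$ and all present ones leave.

If $\tau\ge1$, then $g(w)=g(K^2)-\kappa K^{-4}+O^*(K^{-6})$. For a present pair $M_{j,\nu}$, this gives

$$
\begin{aligned}
K^4\big(\lambda^2(x-b_j)^2+g(w)-\eta\big)={}&E\big((\tau^2-b_j)^2-d_\tau\big)+DQ(\nu-r)\\
&-(Dq+|\mathcal M|)-\tfrac12+O^*(1/K).
\end{aligned}
$$

Here $0\le Dq+|\mathcal M|\le DQ-1$. Apart from the error term, the right side is at most $-\frac12$ if $j$ owns $\tau$ and $\nu\le r$. Otherwise it is at least $\frac12$, where we use (6) and $E=3DQ$ if $j$ does not own $\tau$.

In every case the margin is at least $\lambda^2/(5W_\tau^2)\ge K^{-9}$. ∎

**Theorem 4.** *Given rational means in the plane, it is PSPACE-complete to decide whether the myopic strategy reaches an equilibrium from a full start. Hardness holds for instances in which:*

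1. *all coordinates have $O(\log m)$ bits;*
2. *a random start yields the same run from stage 1 on, with probability at least $0.99$;*
3. *if no equilibrium is reached, then the global model does not converge and more than two agents switch at every stage $t\ge1$.*

*Moreover, for some $c>0$, there are arbitrarily large such instances whose limit cycle has length at least $2^{m^c}$.*

*Proof.* Simulating $2^m$ stages takes polynomial space, which gives membership. For hardness, first start the construction with only the core present. This state is regular with record $(0,(0,0),0)$. By Lemma 8, the run stays regular and follows the message table until a final record occurs.

*Simulation.* Describe cell $j$ by the indicators $(u_1,u_2)$ of the presence of $M_{j,1}$ and $M_{j,2}$. At a phase that it does not own, both indicators are complemented. At an owned phase, levels $0$, $1$ and $2$ produce, respectively,

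$$
(1-u_1,1-u_2),\qquad(1,1-u_2),\qquad(1,1).
$$

Say that the cell *holds* $e$ if its indicators are $(e,1-e)$ at phase $4j-3$. The levels at its four phases are $1,\ 2,\ 2-e',\ 1-e'$, so the indicators evolve as

$$
(e,1-e)\to(1,e)\to(1,1)\to(1,1-e')\to(1-e',e').
$$

They are then complemented $4L-3$ times, with exactly one pair present throughout. This number is odd, so the cell holds $e'$ at its next visit.

The state $(1,1)$ is reached whatever the initial indicators were. Since the first sweep ignores what it reads, it therefore writes every cell correctly. At phase $\tau=4j-2$ of a later sweep, cell $j$ has $1+e$ pairs present and every other cell has one. Thus

$$
\chi=\sum_{i=1}^L(b_i-\tau^2)+e(4j-2),
$$

and the message table uses the correct bit. By induction, the run simulates the machine, and a final record occurs exactly when the machine halts.

*Termination.* Suppose a final record occurs. Its $K^7$ messenger pairs join, at position $b^*=\sigma/K$. Consider any union of pairs that contains this group and no pair of another final group. The non-final pairs number $O^*(K^2)$, so $x=b^*+O^*(K^{-5})$ and $g(w)\le K^{-7}$.

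Every pair satisfies $|\lambda^2(b^*-b)^2-\eta|\ge K^{-6}/4$. For messengers of phase 0, this holds because $K(b^*-b)$ is an integer. For all other pairs the gap is at least $\lambda^2/2$, because $b^*=O^*(1/K)$. By (5), the next state is therefore

$$
\Omega^*=\{\text{pairs with }\lambda^2(b^*-b)^2<\eta\},
$$

again with margins of at least $K^{-9}$. This set contains the same final group and no other. So it is its own successor, and hence an equilibrium.

If no final record occurs, an entire clock joins or leaves at every stage, and $x=\tau^2+O^*(1/K)$ does not converge.

*Rounding and initialization.* Round each mean to a rational point with $O(\log K)$ bits, moving it by at most $K^{-10}$. Squared distances to the model change by $O(K^{-10})$, so all decisions along the run are unchanged. The model moves by at most $K^{-10}$, so it still fails to converge when the machine does not halt.

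The core is at the origin, and all other agents are within $O^*(K^{-2})$ of $(0,\pm1)$. Lemma 6, with $z=(-\frac12,0)$, $\theta=\frac1{10}$ and $\Lambda=2$, makes the core the participant set at stage 1. The resulting instance has polynomially many agents in $L,Q$ and can be written down in polynomial time.

Finally, a non-halting machine with four states can increment an $L$-bit counter modulo $2^L$ once per sweep. The corresponding limit cycle has length at least $2^L$, with $m=L^{O(1)}$ agents. ∎

**Neighborhoods of equilibrium.** In the neighborhood of an equilibrium defined by [Yi et al., 2025], at most two agents switch per stage. By item 3, deciding convergence to such a neighborhood is also PSPACE-hard in the plane.

**The source of instability.** If agents switch one at a time, Theorem 1 guarantees convergence in every dimension. If the two thresholds in (1) are made equal, the rule becomes flat-kernel mean shift, which also converges. Both drift and computation therefore need simultaneous moves together with the gap $1/k_t$ between the thresholds, and both persist when that gap is arbitrarily small.

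## 4 Conclusion

Under the myopic strategy, whether the global model settles depends on the dimension of the data. On the line, no spacing assumption is needed: a federation that keeps at least $k\ge3$ members eventually holds its model in an interval shorter than $a/(nk)$, in the original units. In the plane, the model can drift forever at the largest possible order of speed, and predicting convergence is PSPACE-complete.

Our planar instances are worst-case constructions, and we make no claim about typical populations. On the line, we leave open the cycles that pass through fewer than three participants, and whether the membership can have a period greater than two.
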